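\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The Minimax Rate of Continual Federated Learning:\\ Gradient Noise Times Time Drift, with No Information-Loss Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

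\begin{document}
\maketitle

\begin{abstract}
In Continual Federated Learning (CFL), $N$ clients receive new data in each of $T$ rounds, and one model has to fit all of it. A client draws $K$ stochastic gradients of variance $\sigma^2$ from its current objective. Older objectives survive only as surrogates with gradient error $R$. Guo, Lin and Tang gave a rate in which the drift variance $V^2$ enters the $1/T$ term. The surrogates reduce this term, but they leave an error floor.

We show that for smooth $\mu$-strongly convex objectives, independent drifts, $\sigma>0$ and $T$ beyond an explicit burn-in, the dimension-free minimax error is
\[
\Theta\Big(\frac1\mu\min\Big\{R^2,\ \frac{\sigma^2}{NKT}+\frac{\sigma V}{N\sqrt K\,T}\Big\}\Big).
\]
The second expression is attained without surrogates and without a floor. The lower bound holds for all algorithms, with no limit on memory or message size. We also determine the rate for general convex objectives. For non-convex objectives we remove the drift from the leading term.
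\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a shared model on data that stay with the clients~\cite{fedavg}. When these data are replaced over time, the model should also fit the data that have disappeared. Guo, Lin and Tang~\cite{guo} formalize this task as Continual Federated Learning. Its objective is the average of the local objectives of all rounds. Their method mixes current objectives with approximations of earlier ones, whose gradient error is bounded by the \emph{information loss} $R$. For client drift $G$ and time drift $D$, their main theorem states that
\begin{equation}\label{eq:old}
T=O\Big(\frac{L(1+A^2+B^2)}{\mu}+\frac{\sigma^2}{\mu NK\epsilon}+\frac1{\mu\epsilon}\Big(G^2+\frac{D^2R^2}{D^2+R^2}\Big)\Big)
\end{equation}
rounds give error $\epsilon+\varphi$. Here $A,B$ control the growth of the drifts, and the floor $\varphi$ does not vanish as $T$ grows.

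Minibatch SGD has no floor, but it treats the drift as noise and pays its full variance~\cite{woodworth}. That is optimal for the \emph{mean} of the local objectives. The CFL objective, however, consists of the objectives that actually occurred. Their drift is part of the target, and it can be measured when it arrives. The difficulty is that these measurements are taken at models which later become outdated.

We transport the old measurements to the current model using fresh data. Suppose that the model is last moved about $w$ rounds before the end. Ignoring the remaining drift costs $wV^2/(NT^2)$, where $V^2\le G^2+D^2$. Measuring the gradient at the new location costs $\sigma^2/(NKw)$. The best $w$ gives the product $\sigma V/(N\sqrt KT)$. We prove that this trade-off can be achieved and cannot be avoided.

Our contributions are as follows.
\begin{itemize}
\item We give a method that stores $O(1)$ vectors and has no floor for any $R$. Up to a term of order $\epsilon^{-1/2}$, it replaces the last bracket of \eqref{eq:old} by $\sigma V/(N\sqrt K)$. We treat all three cases considered in~\cite{guo} (Theorem~\ref{thm:upper}).
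\item We prove a matching lower bound in both convex cases, for every $R$ (Theorem~\ref{thm:lower}). To our knowledge, neither an upper nor a lower bound of this product form was known.
\item We determine the worst-case value of surrogates. No way of mixing them with fresh gradients gains more than a constant factor over the better of two options: using only the surrogates, or discarding them (Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Related Work}
\subsection{Federated Learning}
SCAFFOLD~\cite{scaffold} corrects client drift with control variates, which requires clients that return with the same objective. With freshly sampled clients, minibatch SGD has the sampling variance in its leading term, with or without acceleration~\cite{woodworth}. For non-convex problems, Mime~\cite{mime} and the method of~\cite{patel} obtain faster rates through recursive gradient estimators~\cite{sarah,storm}. They evaluate one sample at two points, which our method does not need.

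\subsection{Continual Learning}
Mavrothalassitis et al.~\cite{cfsm} minimize every prefix average of a stream, with exact access to the gradients of old functions. Demidovich and Richt\'arik~\cite{demidovich} give minimax rates for predicting under the current distribution.

The closest techniques come from single-pass estimation. Averaged SGD~\cite{polyak}, streaming SVRG~\cite{frostig} and ROOT-SGD~\cite{root} match the statistical performance of the empirical minimizer. They rely on regularity of the Hessian, on evaluating a sample at two points, or on both. Our gradient estimate is a blocked version of the ROOT-SGD recursion, and our inner steps are SVRG steps~\cite{svrg}. Growing blocks appear in~\cite{frostig}. We add a final sequence of shrinking blocks, stopped at a length set by the noise, and we analyze the realized objective. This needs its own argument, since a one-pass method can have small population risk and large empirical risk~\cite{koren}. We use on-average model stability~\cite{hardt,lei} and a leave-two-out calculation in the style of~\cite{bousquet,feldman}.

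\subsection{Continual Federated Learning}
The formulation, the drift model and the notion of information loss are due to~\cite{guo}. Marfoq et al.~\cite{marfoq} study the trade-off between bias and optimization error when weighting streamed samples. Keshri et al.~\cite{keshri} and Xu and Li~\cite{xu} prove stationarity bounds for replay methods. Dorn et al.~\cite{dorn} choose client-specific windows for drifting populations. We are not aware of a minimax rate in terms of $R$ in this literature.

\section{Continual Federated Learning Framework}
\subsection{Formulation}
In round $t\le T$, participant $i\le N$ holds a random objective $f_{t,i}:\R^d\to\R$. Put
\[
h_t=\frac1N\sum_{i=1}^Nf_{t,i},\qquad F_T=\frac1T\sum_{t=1}^Th_t,\qquad f=\E h_t .
\]
The \emph{CFL objective} $F_T$ is Equation~(2) of~\cite{guo} with uniform weights. We call $f$ the \emph{mean objective}. The two share one symbol in~\cite{guo}, and Remark~\ref{rem:mean} shows why they must be separated.

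In the convex cases, $f$ has a minimizer $\omega^*$ with $\norm{\omega_0-\omega^*}^2\le\cH$, where $\omega_0$ is the initial model. For $\mu>0$, let $\omega_T^*$ minimize $F_T$. The error of a model is
\[
\mathrm{err}(\omega)=
\begin{cases}
F_T(\omega)-F_T(\omega_T^*),&\mu>0,\\
\big(F_T(\omega)-\min_{\norm{x-\omega_0}^2\le\cH}F_T(x)\big)_+,&\mu=0.
\end{cases}
\]

A \emph{CFL algorithm} is any randomized procedure of the following form. In round $t$, participant $i$ sees the queries, answers and surrogates of all earlier rounds, and its own surrogate $\tilde f_{t,i}$. It then makes $K$ adaptive stochastic gradient queries to $f_{t,i}$. The output $\hat\omega$ may depend on all queries, answers and surrogates. This class contains FedAvg and the algorithm of~\cite{guo}.

\subsection{Gradient Noise Model and Assumptions}
\begin{assumption}[Smoothness and convexity]\label{as:1}
Each $f_{t,i}$ is $L$-smooth. Except in the non-convex case, it is $\mu$-convex with $\mu\ge0$.
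\end{assumption}
\begin{assumption}[Bounded noise]\label{as:2}
A query at $\omega$ returns $\nabla f_{t,i}(\omega)+\nu$. Given the current objectives and everything preceding the query, $\nu$ has mean zero and second moment at most $\sigma^2$. Queries are ordered by round, participant and step.
\end{assumption}
\begin{assumption}[Bounded drift]\label{as:3}
The objectives of a round are independent of each other and of the past, $f=\E h_t$ does not depend on $t$, and
\[
\frac1N\sum_{i}\E\norm{\nabla f_{t,i}(\omega)-\E\nabla f_{t,i}(\omega)}^2\le V^2+M^2\norm{\nabla f(\omega)}^2 .
\]
\end{assumption}
\begin{assumption}[Bounded information loss]\label{as:4}
$\norm{\nabla f_{t,i}(\omega)-\nabla\tilde f_{t,i}(\omega)}\le R$ for all $t,i,\omega$.
\end{assumption}

These formalize the four assumptions of~\cite{guo}, including the independence of drifts assumed there. If clients are sampled independently in each round, then $V^2=G^2+D^2$ and $M^2=A^2+B^2$. If the same $N$ clients always participate and $f$ is their mean objective, then $V=D$ and $M=A$, and the client drift may be arbitrary. For convex function values we also use that the noise comes from sampling.

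\begin{assumption}[Sample gradients]\label{as:5}
The $k$-th query to $f_{t,i}$ returns the gradient of a random $L$-smooth, $\mu$-convex function $\ell_{t,i,k}$. Given the objectives, these functions are independent, and the law of $\ell_{t,i,k}$ depends only on $f_{t,i}$ and has mean $f_{t,i}$.
\end{assumption}
This covers minibatches of smooth $\mu$-convex losses, as well as additive noise that does not depend on the query point. Throughout we write
\[
s^2=\frac{\sigma^2}{NK},\qquad v^2=\frac{V^2}N,\qquad u^2=s^2+v^2,\qquad \kappa=\frac L\mu,\qquad \Lambda=\log\Big(eT\Big(1+\frac{\mu^2\cH}{u^2}\Big)\Big).
\]
We assume $u>0$, which can be arranged by increasing $V$. The symbols $\lesssim$, $O$, $\Theta$, $C$ and $c$ involve only absolute constants.

\subsection{Approximation of CFL}
Let $K\ge2$. In each round the server sends two points, and every participant spends $\lfloor K/2\rfloor$ queries on each. We denote the two averaged answers by $P_t(\cdot)$ and $Q_t(\cdot)$. Each equals $\nabla h_t(\cdot)$ plus centered noise of second moment at most $3s^2$.

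Algorithm~\ref{alg} summarizes the past by an anchor $a$ and an estimate $g$ of the average past gradient at $a$. It approximates the past objectives by $f+\ip{g-\nabla f(a)}{\cdot}$. Fresh data give the unbiased gradient $P_t(x)-Q_t(a)+g$ of this function.

An \emph{SGD run} of length $m$ from $x_1$, with directions $\hat g_k$, uses one round for each step
\[
x_{k+1}=x_k-\eta_k\hat g_k,\qquad \eta_k=\frac2{\mu(k+k_0)},\qquad k_0=2C_1\kappa .
\]
It returns $x_k$, $1\le k\le m$, with probability proportional to $k+k_0-1$. With absolute constants $C_1,C_2$ chosen in the proof, set
\[
n_0=\lceil C_1\kappa\Lambda\rceil,\qquad m_0=\lceil C_2\kappa\rceil,\qquad w=\max\{m_0,\lceil Ts/(32u)\rceil\}.
\]

\begin{algorithm}[t]
\caption{CFL by gradient transport}\label{alg}
\begin{algorithmic}[1]
\State Starting from $\omega_0$, take $n_0$ steps $x\gets x-P_t(x)/(C_1L)$.
\State $a_1\gets$ SGD run of length $m_0$ from $x$, with directions $P_t(x_k)$.
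\State $n_1\gets m_0$; $g_1\gets$ average of $Q_t(a_1)$ over the next $n_1$ rounds. \Comment{phase $0$}
\For{phase $j=1,2,\dots$, while the number $T_j$ of unused rounds is at least $4w$}
\State $m_j\gets\min\{n_j,\lfloor T_j/4\rfloor\}$; $n_{j+1}\gets n_j+2m_j$.
\State \emph{Solve:} $a_{j+1}\gets$ SGD run of length $m_j$ from $a_j$, with directions $P_t(x_k)-Q_t(a_j)+g_j$.
\State \emph{Transport:} query $P_t(a_{j+1})$ and $Q_t(a_j)$ in the next $m_j$ rounds.
\State $g_{j+1}\gets\frac1{n_{j+1}}\big(n_jg_j+\sum_{t\in\text{phase }j}Q_t(a_j)\big)+\frac1{m_j}\sum_{t\in\text{transport}}\big(P_t(a_{j+1})-Q_t(a_j)\big)$.
\EndFor
\State Output the last anchor as $\hat\omega$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
Table~\ref{tab} compares the rates. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

\begin{table}[t]
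\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Method&Target&Strongly convex&General convex\\
\midrule
CFL, as stated in~\cite{guo}&$\epsilon+\varphi$&$c_O\kappa+\frac{s^2+c_A}{\mu\epsilon}$&$\frac{c_OL\cH}{\epsilon}+\frac{(s^2+c_A)\cH}{\epsilon^2}$\\[4pt]
Minibatch SGD~\cite{woodworth}&$\epsilon$, for $f$&$\kappa+\frac{s^2+v^2}{\mu\epsilon}$&$\frac{L\cH}\epsilon+\frac{(s^2+v^2)\cH}{\epsilon^2}$\\[4pt]
Theorem~\ref{thm:upper}&$\epsilon$, for $F_T$&$\kappa+\frac{s^2+sv}{\mu\epsilon}+\frac{v\sqrt L}{\mu\sqrt\epsilon}$&$\frac{L\cH}\epsilon+\frac{(s^2+sv)\cH}{\epsilon^2}+\frac{v\cH\sqrt L}{\epsilon^{3/2}}$\\[4pt]
Lower bound, Theorem~\ref{thm:lower}&$\epsilon$, for $F_T$&$\frac{s^2+sv}{\mu\epsilon}+\frac v{\sqrt{\mu\epsilon}}$&$\frac{(s^2+sv)\cH}{\epsilon^2}+\frac{v\sqrt\cH}\epsilon$\\
\bottomrule
\end{tabular}}
\caption{Numbers of rounds, omitting logarithms in lower-order terms. Here $c_O=1+A^2+B^2$ and $c_A=G^2+D^2R^2/(D^2+R^2)$. The lower bound applies for every $R>0$ once $\epsilon$ is small.}\label{tab}
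\end{table}

\subsection{Convergence Rate of CFL Methods}
\begin{theorem}[Convergence without a floor]\label{thm:upper}
Let $K\ge2$ and let Assumptions~\ref{as:1}--\ref{as:3} hold.

(a) Let $\mu>0$ and $T\ge C\kappa\Lambda$, and put
\[
\mathcal E_T=\frac{\sigma^2}{\mu NKT}+\frac{\sigma V}{\mu N\sqrt K\,T}+\frac{\kappa\Lambda V^2}{\mu NT^2}.
\]
Algorithm~\ref{alg} satisfies
\[
\mu\,\E\norm{\hat\omega-\omega_T^*}^2\lesssim\mathcal E_T,\qquad \E f(\hat\omega)-f(\omega^*)\lesssim\frac{u^2}{\mu T}.
\]
Under Assumption~\ref{as:5}, it also satisfies $\E\,\mathrm{err}(\hat\omega)\lesssim\mathcal E_T$.

(b) Let $\mu=0$, $0<\epsilon\le L\cH$ and $T\ge2$, and let Assumption~\ref{as:5} hold. Run Algorithm~\ref{alg} with $\frac{\epsilon}{2\cH}\norm{\omega-\omega_0}^2$ added to every objective. Then $\E\,\mathrm{err}(\hat\omega)\le\epsilon$ whenever
\[
T\ge C\Big(\frac{L\cH\log T}\epsilon+\frac{\sigma^2\cH}{NK\epsilon^2}+\frac{\sigma V\cH}{N\sqrt K\epsilon^2}+\frac{V\cH\sqrt{L\log T}}{\sqrt N\epsilon^{3/2}}\Big).
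\]

(c) For non-convex objectives, let $f(\omega_0)-\inf f\le\Delta$ and $0<\epsilon\le L\Delta$. The variant in Appendix~\ref{app:nc} achieves $\E\norm{\nabla f(\hat\omega)}^2\le\epsilon$ with
\[
T=O\Big(\frac{L\Delta\sigma^2}{NK\epsilon^2}+\frac{L\Delta V}{N\epsilon^{3/2}}+\frac{(1+M^2/N)L\Delta}{\epsilon}+\frac{V^2}{N\epsilon}\Big).
\]
\end{theorem}

None of these bounds depends on $R$, and the convex bounds do not depend on $A$ or $B$. Very accurate surrogates can instead be used directly.

\begin{proposition}[Surrogates alone]\label{prop:sur}
Under Assumptions~\ref{as:1} and~\ref{as:4}, let $\tilde\omega$ minimize the average $\tilde F_T$ of all surrogates, over $\R^d$ if $\mu>0$ and over $\norm{\omega-\omega_0}^2\le\cH$ if $\mu=0$. Then $\mathrm{err}(\tilde\omega)$ is at most $R^2/(2\mu)$ and $2R\sqrt\cH$, respectively.
\end{proposition}
\begin{proof}
The function $\tilde F_T-F_T$ is $R$-Lipschitz, which gives the second bound. If $\mu>0$, then $\tilde F_T$ is coercive and $\norm{\nabla F_T(\tilde\omega)}\le R$, which gives the first.
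\end{proof}

\begin{remark}
If $R\ge D$, the last bracket of \eqref{eq:old} is at least $V^2/2$. Our coefficient $\sigma V/(N\sqrt K)$ decreases with the number of clients and with the local work, and it vanishes for exact local gradients. If $R<D$, the bound on $\varphi$ in~\cite{guo} has order $R\sqrt\cH$. Theorem~\ref{thm:upper} reaches every accuracy below this level.
\end{remark}

\subsection{Lower Bound under Time-evolving Scenarios}
\begin{theorem}[Lower bound for every information loss]\label{thm:lower}
Let $N\ge2$, $K,T\ge1$, and $\Upsilon=(s^2+sv)/T+v^2/T^2$. For every CFL algorithm there is an instance satisfying Assumptions~\ref{as:1}--\ref{as:5}, in dimension $O(NKT\log(NKT))$, on which, with probability at least $1/10$,
\begin{align*}
\mathrm{err}(\hat\omega)\ge\frac\mu2\norm{\hat\omega-\omega_T^*}^2&\ge\frac c\mu\min\{R^2,\Upsilon,\mu^2\cH\}&&\text{if }L\ge3\mu>0,\\
\mathrm{err}(\hat\omega)&\ge c\sqrt\cH\min\{R,\sqrt\Upsilon,L\sqrt\cH\}&&\text{if }\mu=0.
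\end{align*}
The instance has quadratic surrogates, additive Gaussian noise, no client drift and $M=0$. For $\mu>0$, the rounds can be taken identically distributed.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:sur} together give the following.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $N,K\ge2$ and $\sigma>0$, and take the supremum over instances of any dimension that satisfy Assumptions~\ref{as:1}--\ref{as:5}. If $L\ge3\mu>0$, $T\ge C\kappa\Lambda(1+v/s)$ and $\mu^2\cH\ge\Upsilon$, then for every $R\ge0$,
\[
\inf_{\text{algorithms}}\ \sup_{\text{instances}}\E\,\mathrm{err}(\hat\omega)=\Theta\Big(\frac1\mu\min\Big\{R^2,\frac{\sigma^2}{NKT}+\frac{\sigma V}{N\sqrt K\,T}\Big\}\Big).
\]
The same holds for $\mu\E\norm{\hat\omega-\omega_T^*}^2$ under Assumptions~\ref{as:1}--\ref{as:4} alone. For $\mu=0$ and all $T$ above a threshold independent of $R$, the minimax error is $\Theta\big(\sqrt\cH\min\{R,\sqrt{(s^2+sv)/T}\}\big)$.
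\end{corollary}

The lower bound concerns guarantees that depend on the surrogates only through $R$. Surrogates with further structure may be more useful.

\subsection{Discussion: The Objective and the Noise}
\begin{remark}[The mean objective]\label{rem:mean}
No memory removes the drift from the $1/T$ term for $f$. Take $f_{t,i}(\omega)=\frac\mu2\omega^2-(\theta+\xi_{t,i})\omega$, with unknown $|\theta|\le1$ and independent $\xi_{t,i}\sim\mathcal N(0,D^2)$. Even if all objectives are known exactly, minimizing $f$ means estimating a Gaussian mean. For large $T$ the worst-case error is therefore at least $cD^2/(\mu NT)$. In this example $R=G=\sigma=\varphi=0$, so \eqref{eq:old} cannot hold as a statement about $f$. A gain in the drift term is possible only for $F_T$. Our proofs do not use the results of~\cite{guo}.
\end{remark}

The product term arises because different queries have independent noise. It disappears when a sample can be reused within a round.

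\begin{proposition}[Paired queries]\label{prop:pair}
In Theorem~\ref{thm:upper}(a) with Assumption~\ref{as:5}, suppose that the same sample functions are used for $P_t$ and $Q_t$. Then Algorithm~\ref{alg} with $w=m_0$ satisfies $\E\,\mathrm{err}(\hat\omega)\lesssim s^2/(\mu T)+\kappa\Lambda v^2/(\mu T^2)$.
\end{proposition}

\section{Conclusion and Future Work}
For convex CFL with independent drifts, the leading cost of drift is its product with the gradient noise, and information loss forces no error floor.

Several questions remain open. Our $T^{-2}$ terms in the strongly convex case differ by the factor $\kappa\Lambda$, and our burn-in is not accelerated. Without Assumption~\ref{as:5}, the optimal distance bound gives only $\kappa\mathcal E_T$ for function values. The non-convex result concerns the mean objective, and we do not claim that it is optimal. We also do not treat correlated drifts, unknown problem parameters or an unknown horizon.

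\appendix
\section{Techniques}
Let $\mu>0$. Write
\[
\cD_h(x,x')=h(x)-h(x')-\ip{\nabla h(x')}{x-x'},\qquad S(x,x')=\ip{\nabla f(x)-\nabla f(x')}{x-x'}.
\]
Put $\xi_t=\nabla h_t-\nabla f$, $z_t=\xi_t(\omega^*)$ and $\bar z=\frac1T\sum_tz_t$. The $z_t$ are independent and centered, with $\E\norm{z_t}^2\le v^2$. The proof of part (a) uses the inequality in Assumption~\ref{as:3} only through this bound.

For a vector $b$, let $y(b)$ minimize $f+\ip b\cdot$. Let $\Gamma(x,b)=\cD_f(x,y(b))$, which is the optimality gap of $x$ for this function. Define
\[
\rho(x,x')^2=\max\Big\{\mu\norm{x-x'}^2,\ \frac1L\max_{t,U}\E\norm{U(x)-U(x')}^2\Big\},
\]
where $U=\nabla h_t$ in general, and $U\in\{\nabla h_t,P_t,Q_t\}$ under Assumption~\ref{as:5}. This is a deterministic metric. The bound $\E\norm{U(x)-U(x')}^2\le L\rho(x,x')^2$ also holds for the centered maps $U-\nabla f$.

\begin{lemma}[Basic inequalities]\label{lem:basic}
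For all $x,x',x'',b,b'$ and every convex $L$-smooth $h$:
\begin{enumerate}
\item[(i)] $\rho(x,x')^2\le\min\{2\cD_f(x,x'),S(x,x')\}$ and $\rho(y(b),y(b'))^2\le\norm{b-b'}^2/\mu$;
\item[(ii)] $\cD_h(x,x'')\le2\cD_h(x',x'')+L\norm{x-x'}^2$;
\item[(iii)] $\Gamma(x,b)\le2\Gamma(x,b')+\norm{b-b'}^2/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $U$ is the gradient of a convex $L$-smooth function with mean $f$. Take expectations in the standard inequality $\norm{\nabla h(x)-\nabla h(x')}^2\le2L\cD_h(x,x')$ and use strong convexity. This gives $\rho^2\le2\cD_f$, and symmetrizing gives $\rho^2\le S$. Also $S(y(b),y(b'))=\ip{b'-b}{y(b)-y(b')}$, and $y$ is $1/\mu$-Lipschitz. This proves (i).

A nonnegative $\beta$-smooth function $\psi$ satisfies $\norm{\nabla\psi}^2\le2\beta\psi$. Hence $\psi(p)\le2\psi(p')+\beta\norm{p-p'}^2$. For (ii), apply this to $\cD_h(\cdot,x'')$. For (iii), apply it to $\Gamma(x,\cdot)$, whose gradient $x-y(b)$ is $1/\mu$-Lipschitz.
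\end{proof}

Under Assumption~\ref{as:5}, the triples $(h_t,P_t,Q_t)$ are independent across rounds. For a quantity $X$ computed from them, let $X^{(\tau)}$ be its value when triple $\tau$ is replaced by an independent copy. The server's random choices are kept. Define the \emph{influences}
\[
\cI(X)=\sum_{\tau=1}^T\E\norm{X-X^{(\tau)}}^2,\qquad \cI_\rho(X)=\sum_{\tau=1}^T\E\rho(X,X^{(\tau)})^2\ \ge\ \mu\cI(X).
\]

\begin{lemma}[Reduction to a linear perturbation of $f$]\label{lem:transfer}
Every output $\hat\omega$ satisfies
\[
\mu\E\norm{\hat\omega-\omega_T^*}^2\lesssim\E\Gamma(\hat\omega,\bar z)+\frac{\kappa v^2}{\mu T^2}.
\]
Under Assumption~\ref{as:5}, the output of Algorithm~\ref{alg} satisfies
\[
\E\,\mathrm{err}(\hat\omega)\lesssim\E\Gamma(\hat\omega,\bar z)+\frac LT\cI(\hat\omega)+\frac{\kappa v^2}{\mu T^2}.
\]
\end{lemma}
\begin{proof}
The point $y_t=y(\bar z-z_t/T)$ does not depend on $h_t$. Let $U_t=\xi_t(y_t)-z_t$. Since $\nabla f(y_t)=-\bar z+z_t/T$,
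\[
\zeta:=\frac1T\sum_t\nabla h_t(y_t)=\frac{\bar z}T+\frac1T\sum_tU_t .
\]
Lemma~\ref{lem:basic}(i) gives $\E\norm{U_t}^2\le L\E\rho(y_t,\omega^*)^2\le\kappa v^2/T$.

For $\tau\ne t$, let $U_{t\tau}=\xi_t\big(y(\bar z-(z_t+z_\tau)/T)\big)-z_t$. In the same way, $\E\norm{U_t-U_{t\tau}}^2\le\kappa v^2/T^2$. The vector $U_{t\tau}$ does not depend on $h_\tau$, while $U_\tau$ and $U_{\tau t}$ are centered given all objectives other than $h_\tau$. The same holds with $t$ and $\tau$ exchanged. Therefore
\[
\E\ip{U_t}{U_\tau}=\E\ip{U_t-U_{t\tau}}{U_\tau-U_{\tau t}}\le\kappa v^2/T^2 .
\]
It follows that $\E\norm{\sum_tU_t}^2\le2\kappa v^2$ and $\E\norm\zeta^2\le6\kappa v^2/T^2$.

For every $x$,
\[
\mathrm{err}(x)=\frac1T\sum_t\big(\cD_{h_t}(x,y_t)-\cD_{h_t}(\omega_T^*,y_t)\big)+\ip\zeta{x-\omega_T^*}.
\]
The inner product is at most $\norm\zeta^2/\mu+\frac\mu4\norm{x-\omega_T^*}^2\le\norm\zeta^2/\mu+\mathrm{err}(x)/2$. Thus
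\begin{equation}\label{eq:transfer}
\mathrm{err}(x)\le\frac2T\sum_t\cD_{h_t}(x,y_t)+\frac{2\norm\zeta^2}\mu .
\end{equation}
For $x=y(\bar z)$ we have $\cD_{h_t}(x,y_t)\le L\norm{z_t}^2/(2\mu^2T^2)$, so $\E\,\mathrm{err}(y(\bar z))\le13\kappa v^2/(\mu T^2)$. The first claim now follows from $\mu\norm{\hat\omega-\omega_T^*}^2\le4\Gamma(\hat\omega,\bar z)+4\,\mathrm{err}(y(\bar z))$.

For the second claim, Lemma~\ref{lem:basic}(ii) gives
\[
\cD_{h_t}(\hat\omega,y_t)\le2\cD_{h_t}(\hat\omega^{(t)},y_t)+L\norm{\hat\omega-\hat\omega^{(t)}}^2 .
\]
The pair $(\hat\omega^{(t)},y_t)$ is independent of $h_t$ and has the law of $(\hat\omega,y_t)$. By Lemma~\ref{lem:basic}(iii),
\[
\E\cD_{h_t}(\hat\omega^{(t)},y_t)=\E\Gamma(\hat\omega,\bar z-z_t/T)\le2\E\Gamma(\hat\omega,\bar z)+\frac{v^2}{\mu T^2}.
\]
Insert both bounds in \eqref{eq:transfer}.
\end{proof}

\section{Convergence Rate of CFL}\label{app:upper}
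Write $p_t=P_t-\nabla f$ and $q_t=Q_t-\nabla f$. We treat errors and influences together by a switch $\theta\in\{0,1\}$. For $\theta=0$ the influence terms are absent, and Assumption~\ref{as:5} is not needed. For $\theta=1$ it is assumed. All second moments below are finite, by induction over the rounds.

\subsection{One Step Progress}
There are two kinds of step. A \emph{plain} step has direction $\hat g=P_t(x)$, and we set $b=0$ and $\Xi=u^2$. An \emph{anchored} step has direction $\hat g=P_t(x)-Q_t(a)+g$, with $(a,g)$ determined before the run, and we set
\[
b=g-\nabla f(a),\qquad \Xi=s^2+L\big(\E\rho(a,y(b))^2+\theta\cI_\rho(a)\big).
\]
In both cases $\hat g$ has conditional mean $\nabla f(x)+b$. Let
\[
r_k=\E\norm{x_k-y(b)}^2+\theta\cI(x_k),\qquad e_k=\E\Gamma(x_k,b)+\theta\cI_\rho(x_k).
\]

\begin{lemma}\label{lem:sgd}
If $C_1$ is large enough, a step of size $\eta\le1/(C_1L)$ satisfies
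\begin{equation}\label{eq:step}
r_{k+1}\le(1-\mu\eta)r_k-\frac\eta2e_k+\frac{5\theta\eta}\mu\cI(b)+C\eta^2\Xi .
\end{equation}
The output $x^+$ of an SGD run of length $m$ satisfies
\begin{equation}\label{eq:run}
\E\Gamma(x^+,b)+\theta\cI_\rho(x^+)\lesssim\frac{\kappa^2}{m^2}\mu r_1+\frac\Xi{\mu m}+\frac{\theta\cI(b)}\mu .
\end{equation}
\end{lemma}
\begin{proof}
Let the step take place in round $t$, and put $x=x_k$ and $y=y(b)$. Apart from the query noise, $\hat g$ is the sum of $\nabla h_t(x)-\nabla h_t(y)$ and a second term. This term is $z_t$ for a plain step and $\xi_t(y)-\xi_t(a)$ for an anchored step. Hence $\E\norm{\hat g}^2\lesssim L\E\Gamma(x,b)+\Xi$. Strong convexity gives
\[
\E\norm{x_{k+1}-y}^2\le(1-\mu\eta)\E\norm{x-y}^2-2\eta\E\Gamma(x,b)+\eta^2\E\norm{\hat g}^2 .
\]

Now consider the influence. Rounds $\tau>t$ contribute nothing to $\cI(x_{k+1})$, and round $t$ contributes at most $2\eta^2\E\norm{\hat g}^2$. For $\tau<t$, mark the resampled run by primes. Then
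\[
\hat g-\hat g'=\big(P_t(x)-P_t(x')\big)-\big(q_t(a)-q_t(a')\big)+(b-b'),
\]
where the middle term is absent for plain steps. Put $S=S(x,x')$ and let $\E_t$ average over round $t$. We obtain
\begin{align*}
\E_t\norm{x_{k+1}-x_{k+1}'}^2&\le\norm{x-x'}^2-2\eta S+2\eta\norm{b-b'}\norm{x-x'}+3\eta^2\big(LS+L\rho(a,a')^2+\norm{b-b'}^2\big)\\
&\le(1-\mu\eta)\norm{x-x'}^2-\frac\eta2\rho(x,x')^2+\frac{5\eta}\mu\norm{b-b'}^2+3\eta^2L\rho(a,a')^2 .
\end{align*}
The second line uses $2\norm{b-b'}\norm{x-x'}\le S/4+4\norm{b-b'}^2/\mu$, the bound $3\eta L\le1/4$, and Lemma~\ref{lem:basic}(i). Sum over $\tau$ and add the error recursion. For large $C_1$, the terms of order $\eta^2L\E\Gamma(x,b)$ are absorbed by $-2\eta\E\Gamma(x,b)$. This gives \eqref{eq:step}.

As in~\cite{lacoste}, multiply \eqref{eq:step} with $\eta=\eta_k$ by $(k+k_0)(k+k_0-1)$ and telescope:
\[
\sum_{k=1}^m(k+k_0-1)\Big(e_k-\frac{10\theta\cI(b)}\mu\Big)\le\mu k_0^2r_1+\frac{4Cm\Xi}\mu .
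\]
The weights sum to at least $m^2/2$, which gives \eqref{eq:run}.
\end{proof}

\subsection{Lengths of Phases}
Fix $C_1$, and let $\beta=1/C_2\le1$. Until $C_2$ is fixed at the end of Appendix~\ref{app:track}, hidden constants do not depend on it. The constant in $T\ge C\kappa\Lambda$ is chosen last, so that $n_0+2m_0\le T/4$ and $w\le T/16$. Let $J$ be the last phase.

\begin{lemma}\label{lem:schedule}
We have $1\le J\lesssim\log T$, $m_1=m_0$, $m_J\le2w$, $T_J<8w$ and $n_J\ge T/4$. For $1\le j\le J$,
\[
m_0\le m_j\le n_j,\qquad n_js\le32m_ju,\qquad n_{j+1}\le3n_j,
\]
and $m_{j+1}\ge m_j/4$ if $j<J$. Moreover, $\sum_{j=1}^J\kappa/m_j\lesssim\beta$ and $\sum_{j=1}^Jn_j^2/m_j\lesssim T^2/w$.
\end{lemma}
\begin{proof}
Since $T_1\ge3T/4\ge4w$, phase $1$ is run and $m_1=m_0$. In every phase $\lfloor T_j/4\rfloor\ge\max\{w,T_j/8\}$. Hence $\min\{n_j,w\}\le m_j\le n_j$, which gives the displayed bounds.

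We have $T_{j+1}\ge T_j/2$. For $j<J$ this gives $m_{j+1}\ge\min\{n_j,T_j/16\}\ge m_j/4$. For $j=J$ it gives $T_J<8w$, so $m_J\le2w$ and $n_J=T-n_0-m_0-T_J\ge T/4$.

In a phase with $m_j=n_j$, the number $n_j$ triples. In any other phase, $m_j\ge T_j/8$ and $T_{j+1}\le3T_j/4$. This bounds $J$, and it bounds each of the two sums by two geometric series.
\end{proof}

\subsection{Tracking the Realized Drift}\label{app:track}
Let $b_j=g_j-\nabla f(a_j)$. Set $Y_t=q_t(a_1)$ in phase $0$. In phase $j\ge1$, set
\[
Y_t=q_t(a_j)+\mathbf 1\{t\text{ is a transport round}\}\,\frac{n_{j+1}}{m_j}\big(p_t(a_{j+1})-q_t(a_j)\big).
\]
Both $(Y_t)$ and $(Y_t-z_t)$ are martingale difference sequences. The update of $g_j$ gives
\begin{equation}\label{eq:mart}
n_jb_j=\sum_{t\in\text{phases }0,\dots,j-1}Y_t .
\end{equation}
Put $\Sigma_j=\sum_{t\in\text{phase }j}\E\norm{Y_t-z_t}^2$.

\begin{lemma}\label{lem:track}
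If $C_2$ is large enough, then $\Sigma_0\lesssim\kappa u^2+m_0s^2$, and for $1\le j\le J$,
\[
\E\Gamma(a_{j+1},b_j)\lesssim\frac{m_ju^2}{\mu n_j^2},\qquad \Sigma_j\lesssim\kappa u^2+\frac{n_j^2s^2}{m_j}.
\]
Under Assumption~\ref{as:5}, also $\cI(\hat\omega)\lesssim u^2/(\mu^2T)$.
\end{lemma}
\begin{proof}
\emph{Initialization.} By \eqref{eq:step}, after the first $n_0$ steps we have $r\le e^{-\Lambda}\cH+Cu^2/(\mu L)$. Also $\mu\cH e^{-\Lambda}\le u^2/(\mu T)$. So \eqref{eq:run} yields
\begin{equation}\label{eq:init}
\E\rho(a_1,\omega^*)^2+\theta\cI_\rho(a_1)\lesssim\frac{u^2}{\mu m_0}.
\end{equation}
In phase $0$ we have $\E\norm{Y_t-z_t}^2\lesssim L\E\rho(a_1,\omega^*)^2+s^2$. This proves the bound on $\Sigma_0$, and shows that $\E\norm{Y_t}^2\lesssim u^2$ in that phase.

\emph{Errors.} Define
\[
\alpha_j=\E\rho(a_j,y(b_j))^2,\qquad \cA=\max_{1\le j\le J}\frac{\mu n_j^2\alpha_j}{m_j},\qquad \cB=\max_{1\le j\le J}n_j\E\norm{b_j}^2 .
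\]
By the initialization and Lemma~\ref{lem:basic}(i), the terms with $j=1$ are $O(u^2)$. Apply \eqref{eq:run} with $\theta=0$, using $\mu r_1\le\alpha_j$, $\kappa/m_j\le\beta$ and $n_js\le32m_ju$:
\begin{equation}\label{eq:gamma}
\gamma_j:=\E\Gamma(a_{j+1},b_j)\lesssim\beta\alpha_j+\frac{s^2}{\mu m_j}\lesssim\frac{m_j}{\mu n_j^2}(\beta\cA+u^2).
\end{equation}
The triangle inequality through $y(b_j)$ gives
\[
L\E\rho(a_j,\omega^*)^2\le2L\alpha_j+2\kappa\E\norm{b_j}^2,\qquad L\E\rho(a_{j+1},a_j)^2\le2L\alpha_j+4L\gamma_j\lesssim L\alpha_j+s^2 .
\]
By the definition of $Y_t$ and since $m_j\le n_j$,
\begin{equation}\label{eq:Sigma}
\Sigma_j\lesssim m_j\kappa\E\norm{b_j}^2+\frac{n_j^2}{m_j}(L\alpha_j+s^2)\lesssim\kappa(\cA+\cB)+\frac{n_j^2s^2}{m_j}.
\end{equation}
Consequently
\begin{equation}\label{eq:Y}
\sum_{t\in\text{phase }j}\E\norm{Y_t}^2\le4m_jv^2+2\Sigma_j\lesssim m_j\big(u^2+\beta(\cA+\cB)\big).
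\end{equation}
Orthogonality of the terms of \eqref{eq:mart} now gives $\cB\lesssim u^2+\beta(\cA+\cB)$.

Next, $n_{j+1}(b_{j+1}-b_j)=\sum_{t\in\text{phase }j}Y_t-2m_jb_j$. Therefore
\[
\alpha_{j+1}\le4\gamma_j+\frac2\mu\E\norm{b_{j+1}-b_j}^2\lesssim\frac{m_j}{\mu n_j^2}(u^2+\beta\cA+\cB).
\]
By Lemma~\ref{lem:schedule}, this gives $\cA\lesssim u^2+\beta\cA+\cB$. Substituting the bound on $\cB$, we find $\cA+\cB\lesssim u^2+\beta(\cA+\cB)$. For small $\beta$ it follows that $\cA+\cB\lesssim u^2$. Then \eqref{eq:gamma} and \eqref{eq:Sigma} are the claimed bounds.

\emph{Influences.} Define
\[
\cA'=\max_{1\le j\le J+1}\mu n_j\cI_\rho(a_j),\qquad \cB'=\max_{1\le j\le J}n_j\cI(b_j).
\]
Now \eqref{eq:run} with $\theta=1$ gives
\[
\cI_\rho(a_{j+1})\lesssim\beta\big(\alpha_j+\cI_\rho(a_j)\big)+\frac{s^2}{\mu m_j}+\frac{\cI(b_j)}\mu .
\]
We have $\mu n_j\alpha_j\le\cA\lesssim u^2$ and $n_js^2/m_j\lesssim u^2$. Together with \eqref{eq:init}, this shows $\cA'\lesssim u^2+\beta\cA'+\cB'$.

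For fixed $\tau$, the vectors $Y_t-Y_t^{(\tau)}$ are martingale differences in the filtration of both runs. Hence $n_j^2\cI(b_j)$ is the sum of $\cI(Y_t)$ over the rounds in \eqref{eq:mart}. For $t$ in phase $i\ge1$, separating $\tau=t$ from $\tau<t$ gives
\[
\cI(Y_t)\lesssim\E\norm{Y_t}^2+\frac{n_i^2}{m_i^2}L\big(\cI_\rho(a_i)+\cI_\rho(a_{i+1})\big).
\]
By \eqref{eq:Y}, phase $i$ contributes $O(m_iu^2+n_i\kappa\cA'/m_i)$. By \eqref{eq:init}, phase $0$ contributes $O(m_0u^2)$. Thus
\[
\cB'\lesssim u^2+\cA'\sum_{i=1}^J\frac\kappa{m_i}\lesssim u^2+\beta\cA' .
\]
For small $\beta$ we obtain $\cA'\lesssim u^2$. The claim follows because $\hat\omega=a_{J+1}$ and $n_{J+1}\ge T/4$.
\end{proof}

\subsection{Convergence Results}
\emph{Strongly convex functions.} Let $\bar z_J$ be the average of $z_t$ over the $n_J$ rounds of phases $0,\dots,J-1$. By \eqref{eq:mart} and Lemmas~\ref{lem:schedule} and~\ref{lem:track},
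\[
\E\norm{b_J-\bar z_J}^2=\frac1{n_J^2}\sum_{j<J}\Sigma_j\lesssim\frac{\kappa\Lambda u^2}{T^2}+\frac{s^2}w,\qquad
\E\norm{\bar z_J-\bar z}^2\le\frac{(T-n_J)v^2}{n_JT}\lesssim\frac{(\kappa\Lambda+w)v^2}{T^2}.
\]
The same lemmas give $\E\Gamma(\hat\omega,b_J)\lesssim wu^2/(\mu T^2)$. By Lemma~\ref{lem:basic}(iii) and the choice of $w$,
\begin{equation}\label{eq:final}
\E\Gamma(\hat\omega,\bar z)\lesssim\frac1\mu\Big(\frac{s^2}w+\frac{(w+\kappa\Lambda)u^2}{T^2}\Big)\lesssim\frac{su}{\mu T}+\frac{\kappa\Lambda u^2}{\mu T^2}\lesssim\mathcal E_T .
\end{equation}
The last step uses $su\le s^2+sv$ and $\kappa\Lambda\le T$. Under Assumption~\ref{as:5}, also $\frac LT\cI(\hat\omega)\lesssim\kappa u^2/(\mu T^2)\lesssim\mathcal E_T$. Lemma~\ref{lem:transfer} now gives both bounds for $F_T$. Finally,
\[
\E f(\hat\omega)-f(\omega^*)=\E\Gamma(\hat\omega,0)\le2\E\Gamma(\hat\omega,\bar z)+\frac{v^2}{\mu T}\lesssim\frac{u^2}{\mu T}.
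\]
This proves Theorem~\ref{thm:upper}(a).

\emph{General convex functions.} Let $\lambda=\epsilon/\cH\le L$. The regularized objectives are $\lambda$-convex and $2L$-smooth. The minimizer $\omega_\lambda$ of their mean satisfies $\norm{\omega_\lambda-\omega_0}^2\le\cH$ and $f(\omega_\lambda)-f(\omega^*)\le\epsilon/2$. Hence
\[
\E\norm{\xi_t(\omega_\lambda)}^2\le2v^2+4L\cD_f(\omega_\lambda,\omega^*)\le2v^2+2L\epsilon .
\]
Run Algorithm~\ref{alg} with $(\lambda,2L,2v^2+2L\epsilon)$ in place of $(\mu,L,v^2)$. Then $\Lambda\lesssim\log T$, and the condition on $T$ in part (a) holds. Using $2s\sqrt{L\epsilon}\le s^2+L\epsilon$, the expected gap of the regularized CFL objective is
\[
O\Big(\frac{(s^2+sv)\cH}{\epsilon T}+\frac{L\cH}T+\frac{L\cH^2(v^2+L\epsilon)\log T}{\epsilon^2T^2}\Big).
\]
This is at most $\epsilon/2$ for the stated $T$. The regularizer is nonnegative everywhere and at most $\epsilon/2$ on the ball. So $\mathrm{err}(\hat\omega)$ exceeds the regularized gap by at most $\epsilon/2$. This proves part (b).

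\emph{Paired queries.} Now $P_t=Q_t$ is the exact gradient of an $L$-smooth, $\mu$-convex function with mean $f$. Regard these functions as the stream. It has no query noise, and its drift variance at $\omega^*$ is at most $3u^2$. Let $\bar z'=\frac1T\sum_tP_t(\omega^*)$. Then \eqref{eq:final} and Lemma~\ref{lem:track} give
\[
\E\Gamma(\hat\omega,\bar z')\lesssim\frac{\kappa\Lambda u^2}{\mu T^2},\qquad \cI(\hat\omega)\lesssim\frac{u^2}{\mu^2T}.
\]
Since $\E\norm{\bar z-\bar z'}^2\le3s^2/T$, Lemmas~\ref{lem:basic}(iii) and~\ref{lem:transfer} prove Proposition~\ref{prop:pair}.

\subsection{Proof of Convergence Rate for the Non-convex Setting}\label{app:nc}
Let $\chi=M^2/N$ and $\varsigma^2=s^2+v\sqrt{\epsilon/N}+(1+\chi)\epsilon$. For a large absolute constant $C_3$, set
\[
\alpha=\frac\varsigma{\varsigma+v},\quad m=\Big\lceil\frac{C_3\varsigma(\varsigma+v)}\epsilon\Big\rceil,\quad \eta=\frac\epsilon{C_3^2L\varsigma^2},\quad J=\Big\lceil\frac{C_3\Delta}{\eta m\epsilon}\Big\rceil,\quad n_1=\Big\lceil\frac{C_3(u^2+\chi L\Delta)}\epsilon\Big\rceil .
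\]
Start with $a_1=\omega_0$, and let $g_1$ be the average of $Q_t(a_1)$ over $n_1$ rounds. In phase $j\le J$, take $m$ anchored steps of size $\eta$ from $x_{j,1}=a_j$, and put $a_{j+1}=x_{j,m+1}$. Use $m$ further rounds to form
\[
g_{j+1}=\frac1m\sum_t\big(P_t(a_{j+1})+(1-\alpha)(g_j-Q_t(a_j))\big).
\]
This is a blocked form of the STORM update~\cite{storm}. Output a uniformly chosen $x_{j,k}$ with $j\le J$ and $k\le m$.

With $b_j=g_j-\nabla f(a_j)$, define
\[
\cG=\E\norm{\nabla f(\hat\omega)}^2,\qquad \cB=\frac1J\sum_{j\le J}\E\norm{b_j}^2,\qquad \cM=\frac{L^2}{NJ}\sum_{j\le J}\max_{k\le m+1}\E\norm{x_{j,k}-a_j}^2 .
\]
Independence of the participants gives $\E\norm{\xi_t(x)-\xi_t(x')}^2\le L^2\norm{x-x'}^2/N$. So the direction at $x$ has conditional mean $\nabla f(x)+b_j$ and conditional variance $O(L^2\norm{x-a_j}^2/N+s^2)$. Since $\eta L\le1$, summing the smoothness inequality over all steps gives
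\begin{equation}\label{eq:n1}
\cG\lesssim\frac\Delta{\eta mJ}+\cB+L\eta(\cM+s^2).
\end{equation}
Splitting $x_{j,k}-a_j$ into conditional means and a martingale gives
\begin{equation}\label{eq:n2}
\cM\lesssim\frac{L^2\eta^2}N\big(m^2(\cG+\cB)+m(\cM+s^2)\big).
\end{equation}

Next, $b_{j+1}-(1-\alpha)b_j$ is an average of $m$ martingale differences. Each is $\xi_t(a_{j+1})-\xi_t(a_j)+\alpha\xi_t(a_j)$ plus query noise. For every $k\le m$, Assumption~\ref{as:3} at $x_{j,k}$ gives
\[
\E\norm{\xi_t(a_j)}^2\le2v^2+2\chi\E\norm{\nabla f(x_{j,k})}^2+\frac{2L^2}N\E\norm{x_{j,k}-a_j}^2 .
\]
Average this over $k$ and unroll the recursion for $\E\norm{b_j}^2$:
\begin{equation}\label{eq:n3}
\cB\lesssim\E\norm{b_1}^2+\frac{\alpha(v^2+\chi\cG)}m+\frac{\cM+s^2}{\alpha m}.
\end{equation}

Since $\norm{\nabla f(\omega_0)}^2\le2L\Delta$, we have $\E\norm{b_1}^2\lesssim\epsilon/C_3$. The parameters satisfy
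\[
\frac{\alpha v^2}m\le\frac\epsilon{C_3},\qquad \frac\chi m\le\frac1{C_3},\qquad \frac1{\alpha m}\le\frac\epsilon{C_3\varsigma^2},\qquad \frac{L^2\eta^2m}N\le\frac\epsilon{\varsigma^2}\cdot\frac{L^2\eta^2m^2}N\le\frac{16}{C_3^2}.
\]
Let $Z=\cG+\cB+\epsilon\cM/\varsigma^2$. Apply \eqref{eq:n3}, \eqref{eq:n2} and \eqref{eq:n1} in this order. They give $Z\le C(\epsilon+Z)/C_3$, with $C$ independent of $C_3$. Hence $\cG\le\epsilon$ for large $C_3$. The number of rounds is
\[
n_1+2mJ\lesssim\frac{L\Delta\varsigma^2}{\epsilon^2}+\frac{\varsigma^2+v^2+\chi L\Delta}\epsilon .
\]
Since $\epsilon\le L\Delta$, this proves part (c). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All objectives will share a small random perturbation that the surrogates omit. The drift of the last rounds moves the minimizer to a region where this perturbation has not been explored. Only the queries of those rounds can then measure it.

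\subsection{Preliminaries}
Let $n=NKT$, $k=16n$ and $m=\lceil Ck\log k\rceil\ge2n$. We use the product feature map familiar from tensor-network learning~\cite{tensor}:
\[
\psi(x)=\bigotimes_{l=1}^k(\cos x_l,\sin x_l)\quad(x\in\R^k),\qquad \Psi(x^1,x^2)=\psi(x^1)\otimes\psi(x^2).
\]
Both maps take values in unit spheres. Let $W\in\R^{m\times4^k}$ have independent $\mathcal N(0,1/m)$ entries, and put $\Phi=W\Psi:\R^{2k}\to\R^m$. Call $W$ \emph{good} if $\Phi$ and its first two derivatives have operator norm at most $7$ everywhere.

\begin{lemma}\label{lem:good}
$W$ is good with probability at least $0.99$.
\end{lemma}
\begin{proof}
The vectors $\Psi$, $\partial_i\Psi$ and $\partial_i\partial_l\Psi$ with $i<l$ are orthonormal, and $\partial_i^2\Psi=-\Psi$. So derivatives of $\Psi$ of order at most two, along unit vectors, have norm at most $\sqrt3$. For a fixed vector $e$, Gaussian concentration gives $\Pr(\norm{We}>2\norm e)\le\exp(-m/2)$.

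Take a $1/4$-net of $[0,2\pi]^{2k}$ in the $\ell_1$ norm and a $1/8$-net of the unit sphere of $\R^{2k}$. Both have size $\exp(O(k\log k))$. By a union bound, with probability at least $0.99$, all derivatives of $\Phi$ of order at most two at net points and along net directions have norm at most $2\sqrt3$.

Let $H_j$ be the supremum of the operator norm of the $j$-th derivative, for $j\le2$. It is finite by periodicity. Since $\partial_i\Phi(x)=\Phi(x+\frac\pi2e_i)$, the $j$-th derivative is $H_j$-Lipschitz in the $\ell_1$ norm. Passing to the nets gives $H_j\le2\sqrt3+H_j/4+H_j/4$, so $H_j\le4\sqrt3<7$.
\end{proof}

Write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$.

\begin{lemma}\label{lem:blind}
Fix $x_0\in\R^k$ and a subspace $Y$ of dimension at most $n$. If $x\sim\mathcal N(x_0,\frac6kI)$, then $\norm{\Pi_{Y^\perp}\psi(x)}\ge1/2$ with probability at least $5/6$.
\end{lemma}
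\begin{proof}
The matrix $\E\psi(x)\psi(x)^\top$ is a tensor product of $k$ matrices with eigenvalues $1-p$ and $p$, where $p=(1-e^{-12/k})/2\in[3/k,1/2]$. Its largest eigenvalue is $(1-p)^k\le e^{-3}$. Every other eigenvalue is at most $p(1-p)^{k-1}\le1/k$. Hence $\E\norm{\Pi_Y\psi(x)}^2\le e^{-3}+n/k\le1/8$. Apply Markov's inequality at level $3/4$.
\end{proof}

\subsection{The Instances}
Write $\omega=(x,\vartheta)\in\R^{2k}\times\R^m$, and let $\omega_0=0$. Put
\[
\pi(\vartheta)=\frac\vartheta{\sqrt{1+\norm\vartheta^2}},\qquad \phi(x,\vartheta)=\ip{\pi(\vartheta)}{\Phi(x)}.
\]
The map $\pi$ and its first two derivatives have norms at most $1$, $1$ and $6$. So for good $W$ we have $\norm{\nabla\phi}\le10$ and $\norm{\nabla^2\phi}\le64$. Also $\nabla\phi(x,0)=(0,\Phi(x))$.

Let $\gamma=10^{-5}$, and let $\lambda,r,\delta>0$ satisfy $\delta=\gamma\lambda r$. Define
\[
\tilde f_{t,i}(\omega)=\frac\lambda2\norm\omega^2+\ip{z_{t,i}}x,\qquad f_{t,i}(\omega)=\tilde f_{t,i}(\omega)+\delta r\,\phi(\omega/r).
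\]
The $z_{t,i}$ are independent centered vectors, specified below. The query noise is $\mathcal N(0,\sigma^2I/m)$ in the $\vartheta$ coordinates and zero in the others. For good $W$, the objectives are $\lambda/2$-convex and $3\lambda/2$-smooth, the information loss is at most $10\delta$, and $\norm{\omega^*}\le10\delta/\lambda$.

Let $y=-\frac1{\lambda NT}\sum_{t,i}z_{t,i}$, and let $\omega_T^*=(x_T^*,\vartheta_T^*)$ minimize $F_T$. The optimality condition is $\omega_T^*-(y,0)=-\frac\delta\lambda\nabla\phi(\omega_T^*/r)$. For good $W$ it gives
\begin{equation}\label{eq:min}
\norm{\omega_T^*-(y,0)}\le10\gamma r,\qquad \Big\lVert\frac\lambda\delta\vartheta_T^*+\Phi(y/r)\Big\rVert\le640\gamma\le\frac1{32}.
\end{equation}

Choose two disjoint groups of $\lfloor N/2\rfloor$ participants. A \emph{drift of length $w$} is defined as follows. In the last $w$ rounds, members of group $j$ have $z_{t,i}\sim\mathcal N(0,V_0^2I/k)$, supported on the block $x^j$. All other $z_{t,i}$ vanish. We choose $V_0$ so that these rounds contribute exactly $\mathcal N(0,\frac6kI)$ to each block $y^j/r$. Since $\lfloor N/2\rfloor\ge N/3$, we have $V_0\le V$ provided that
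\begin{equation}\label{eq:c1}
\delta^2\le\frac{\gamma^2wv^2}{18T^2}.
\end{equation}
We will declare some queries \emph{blind}. The number $n'$ of other queries must satisfy
\begin{equation}\label{eq:c2}
n'\delta^2\le\sigma^2 .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $s\ge v$, use no drift and declare no query blind. Then $n'=NKT$ and $\Upsilon\le3s^2/T$.
\item If $v/T<s<v$, use a drift of length $w=\lceil sT/v\rceil\le T$. The queries of the first $T-w$ rounds are blind. Then $n'=NKw$ and $\Upsilon\le3sv/T$.
\item Otherwise $s\le v/T$. Use a drift of length $w=1$ and declare all queries blind. Then $n'=0$ and $\Upsilon\le3v^2/T^2$.
\end{enumerate}
In each case, every $\delta\le c\sqrt\Upsilon$ satisfies \eqref{eq:c2}, and also \eqref{eq:c1} when a drift is used.

\subsection{What the Queries Reveal}
Run the algorithm with $W$ drawn from its unconditioned Gaussian law. Denote the query points by $(x_q,\vartheta_q)$ and the output by $(\hat x,\hat\vartheta)$. Let
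\[
X=\operatorname{span}\{\Psi(x_q/r):q\text{ blind}\},\qquad U=\operatorname{span}\{\pi(\vartheta_q/r):\text{all }q\}.
\]

\begin{lemma}\label{lem:far}
With probability at least $2/3$, $\norm{\Pi_{X^\perp}\Psi(y/r)}\ge1/4$.
\end{lemma}
\begin{proof}
In case 1, $X=\{0\}$. In the other cases, let $Y_j$ be spanned by the vectors $\psi(x_q^j/r)$ for queries of the first $T-w$ rounds. In case 3, also include the last-round queries of participants outside group $j$. Participants do not communicate within a round. Hence $Y_j$ is independent of the drift of group $j$ in the last $w$ rounds. By Lemma~\ref{lem:blind}, with probability at least $2/3$, we have $\norm{\Pi_{Y_j^\perp}\psi(y^j/r)}\ge1/2$ for both $j$.

Every blind query contributes to at least one $Y_j$. Therefore $Y_1^\perp\otimes Y_2^\perp\subseteq X^\perp$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:post}
With probability at least $1/8$, $\norm{\frac\lambda\delta\hat\vartheta+\Phi(y/r)}\ge1/16$.
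\end{lemma}
\begin{proof}
Condition on all $z_{t,i}$ and on the algorithm's random choices, which are independent of $W$. Enlarge the transcript by the exact vector $W^\top\pi(\vartheta_q/r)$ for every query, and by the exact vector $W\Psi(x_q/r)$ for every blind query. The first of these determines the $x$ part of the answer. Up to a known term, the $\vartheta$ part is
\[
\delta\,\nabla\pi(\vartheta_q/r)\,W\Psi(x_q/r)+\mathcal N(0,\sigma^2I/m).
\]
Thus every observation is a linear function of $W$, selected using earlier observations, plus possibly independent Gaussian noise. By successive Gaussian conditioning, the posterior of $W$ is Gaussian. Its covariance is the one obtained when the realized query points are fixed in advance.

For fixed query points, write $W=W_0+W_1$ with $W_1=\Pi_{U^\perp}W\Pi_{X^\perp}$. The two parts are independent. Conditioning on $W_0$ as well can only decrease the covariance. Given $W_0$, the exact observations and the blind answers carry no information about $W_1$. Each of the other $n'$ answers applies to $W_1$ a linear map of norm at most $\delta$, with respect to the Frobenius norm. It therefore adds at most $m\delta^2/\sigma^2$ to the prior precision $m$. By \eqref{eq:c2}, the posterior precision of $W_1$ on $U^\perp\otimes X^\perp$ is at most $2m$. Consequently
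\[
\operatorname{tr}\operatorname{Cov}\big(\Phi(y/r)\mid\text{transcript}\big)\ge\frac{m-n}{2m}\norm{\Pi_{X^\perp}\Psi(y/r)}^2 .
\]
On the event of Lemma~\ref{lem:far}, which is determined by the conditioning, this is at least $1/64$.

Given the transcript, $Z=\frac\lambda\delta\hat\vartheta+\Phi(y/r)$ is Gaussian. Every Gaussian vector satisfies $\E\norm Z^4\le3(\E\norm Z^2)^2$. By the Paley--Zygmund inequality, $\norm Z^2\ge\frac14\E\norm Z^2$ with conditional probability at least $3/16$. So $\norm Z\ge1/16$ with total probability at least $\frac23\cdot\frac3{16}=\frac18$.
\end{proof}

\subsection{Lower Bounds on the Error}
We have $\E\norm y^2\le12r^2$, so $\Pr(\norm y>40r)\le0.01$. Combine this with Lemmas~\ref{lem:good} and~\ref{lem:post} and with \eqref{eq:min}. With probability at least $1/10$, the matrix $W$ is good and
\begin{equation}\label{eq:lb}
\norm{\hat\omega-\omega_T^*}\ge\frac\delta{32\lambda},\qquad \norm{\omega_T^*}\le41r .
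\end{equation}
By averaging, there is a fixed good $W$ for which \eqref{eq:lb} holds with probability at least $1/10$. This $W$ defines the instance. It remains to choose the scales. We may assume that the minimum in the theorem is positive.

\emph{Strongly convex functions.} Take $\lambda=2\mu$ and $\delta=c\min\{R,\sqrt\Upsilon,\mu\sqrt\cH\}$. For small $c$ all assumptions hold, and the first inequality of \eqref{eq:lb} is the claim. The bound on $\norm y$ is not needed here, and Lemma~\ref{lem:blind} allows any center $x_0$. We may therefore give the earlier rounds the same drift law as the last $w$ rounds, and condition on them in Lemma~\ref{lem:far}. This makes the rounds identically distributed.

\emph{General convex functions.} Take $r=\sqrt\cH/41$, $\delta=c\min\{R,\sqrt\Upsilon,L\sqrt\cH\}$ and $\lambda=\delta/(\gamma r)$. For small $c$ we have $3\lambda/2\le L$, and all assumptions hold. On the event \eqref{eq:lb}, the point $\omega_T^*$ lies in the ball of radius $\sqrt\cH$. Hence
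\[
\mathrm{err}(\hat\omega)\ge\frac\lambda4\Big(\frac\delta{32\lambda}\Big)^2=\frac{\gamma\,\delta r}{4096},
\]
which completes the proof. \qed

\end{document}
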